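# Universal Mixtures of Finitely and Infinitely Many Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of language models predicts each word by a fixed weighted average of the models' predictions. Blum and Kalai (1999) used universal portfolios to compete with the best mixture of $m$ models, at an overhead of about $m\ln n$ on $n$ words. We determine what mixing costs when the vocabulary has a finite size $V$. For $m$ models, we find the minimax log-loss regret up to an absolute constant for all $n$, $m$ and $V$. A simple algorithm has regret at most $\ln m+2\sqrt{nV\ln m}$, with no lower bound on the probabilities. For an arbitrary family of models, with $V$ fixed and contexts chosen by an adversary, we prove that regret $O(n^\gamma)$ against the family implies regret $O(n^{\max(\gamma,1/2)}\ln^{3/2}n)$ against all of its mixtures. The proof also characterizes the growth exponent of the minimax regret by covering numbers whenever that exponent is at least $1/2$. We end with an application to commission-free markets with few scenarios per period.

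**Keywords:** universal portfolios, language models, logarithmic loss, minimax regret, convex hulls, covering numbers

## 1. Introduction

A mixture of language models gives each model a fixed weight and predicts every word by the weighted average of their probabilities. It is the analogue of a constant rebalanced portfolio (CRP), with probabilities in place of price relatives. Through this analogy, Cover's (1991) algorithm predicts any text nearly as well as the best mixture chosen in hindsight (Blum & Kalai, 1999; Kalai et al., 1999). The shortfall in log probability is called the regret.

Mixtures can be much harder to compete with than the models themselves. Suppose that every word is 0 or 1 and is preceded by an integer context. Model $i$ is certain of a 1 in context $i$ and of a 0 elsewhere. One observed 1 identifies the model, and regret $\ln(n+1)$ is attainable against this infinite family. A mixture, however, can put weight on $\sqrt n$ contexts at once, and it forces regret of order $\sqrt n$. We will see that, for a fixed vocabulary, no family loses more than this from mixing, apart from logarithmic factors.

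In Section 3 we treat $m$ models. The portfolio analogy gives

$$\text{regret}\le\ln\binom{m+n-1}{n},$$

and for stocks this is of the right order (Ordentlich & Cover, 1998). But the analogy discards information. Before a word is revealed, we already know what every model will give to every possible word. Using this, we obtain, for $2\le V\le m$,

$$\text{regret}\le\min_{k\ge0}\left\{\ln\binom{m+k-1}{k}+n\ln\frac{k+V}{k+1}\right\}.$$

In Section 5 we show that this is optimal up to an absolute constant. When $n\ge V\ln m$, its order is

$$m\ln\frac{2nV}{m^2}\ \text{ if } m\le\sqrt{nV},\qquad\qquad \sqrt{nV\ln\frac{2m^2}{nV}}\ \text{ if } m\ge\sqrt{nV}.\tag{1}$$

The dependence on the number of models thus drops from linear to the square root of a logarithm. Section 3.1 gives a fast algorithm with regret at most $\ln m+2\sqrt{nV\ln m}$. The EG algorithm of Helmbold et al. (1998) has a logarithmic dependence on $m$ only when the ratios between the models' probabilities are bounded. Without that assumption, Soft-Bayes has worst-case regret $O(\sqrt{nm\ln m})$ (Orseau et al., 2017). For independent data, rates analogous to (1) are known under squared loss (Tsybakov, 2003). Related rates are known under log loss with boundedness assumptions on the densities (Li & Barron, 2000; Dalalyan & Sebbar, 2018).

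Section 4 contains our main theorem. Let $\mathcal F$ be any family of models, and let $R_s$ denote minimax regret on $s$ words with adversarial contexts. Then

$$R_n(\text{mixtures of }\mathcal F)\le 1800\,\ln^{3/2}(nV)\,\max_{1\le s\le nV}\sqrt{\frac{nV}{s}}\,\max\{1,R_s(\mathcal F)\}.$$

For Lipschitz losses, mixtures are controlled by the fact that sequential Rademacher complexity is unchanged by taking convex hulls (Rakhlin et al., 2015). That argument does not apply to log loss, whose derivative is unbounded. The inequality above supplies its counterpart.

The proof also bears on the problem of describing log-loss regret by covering numbers (Rakhlin & Sridharan, 2015; Bilodeau et al., 2020). The closest work is that of Jia et al. (2025). For two-word vocabularies and square-root entropy of order $\alpha^{-p}$, they show that the regret is $n^{p/(p+2)}$, up to logarithms, when $p\le2$. This is the range up to $\sqrt n$. For $p>2$ they place the regret between $n^{p/(p+2)}$ and $n^{(p-1)/p}$. We use covers with two accuracy parameters, and these determine the exponent throughout the range above $\sqrt n$, for every fixed vocabulary.

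Finally, in Section 6, we carry the finite bounds back to the stock market.

## 2. Notation and definitions

The vocabulary has $V\ge2$ words. A *model* $f$ maps each context $z$ to a distribution $f(\cdot\mid z)$ on words. At step $t$, a predictor sees $z_t$, announces a distribution $q_t$, and then sees the word $w_t$.

The *minimax regret* $R_n(\mathcal G)$ against a nonempty family $\mathcal G$ is the least $R$ for which some predictor guarantees

$$\prod_{t=1}^nq_t(w_t)\ge e^{-R}\prod_{t=1}^ng(w_t\mid z_t)$$

for every $g\in\mathcal G$ and all contexts and words. Summing over continuations shows that the same guarantee holds on shorter sequences. The context may be the preceding text, but our definition lets contexts occur in any order and lets them repeat.

We write $\operatorname{conv}\mathcal F$ for the set of finite mixtures $\sum_jb_jf_j$ of members of $\mathcal F$. We write $R(n,m,V)$ for the supremum of $R_n(\operatorname{conv}\mathcal F)$ over families of at most $m$ models, where $m\ge2$.

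A *tree* chooses each $z_t$ as a function of $w_1,\dots,w_{t-1}$. We use the following form of Shtarkov's (1987) formula, due to Liu et al. (2024):

$$e^{R_n(\mathcal G)}=\sup_{\text{trees}}\ \sum_{w_1,\dots,w_n}\ \sup_{g\in\mathcal G}\prod_{t=1}^ng(w_t\mid z_t).\tag{2}$$

For the lower bound in (2), sum the guarantee over all texts. For the upper bound, let $\Psi$ be the inner supremum on complete histories, and let $\Psi(h)=\sup_z\sum_w\Psi(h,z,w)$ on shorter ones. Then the predictor $q_t(w)\propto\Psi(h,z_t,w)$ attains (2).

### 2.1. The envelope

Given $m$ models, let $P_{tj}(w)=f_j(w\mid z_t)$. Their *envelope* and its total mass are

$$\bar P_t(w)=\max_jP_{tj}(w),\qquad Z_t=\sum_w\bar P_t(w).$$

We have $1\le Z_t\le\min(V,m)$. If the models roughly agree, then $Z_t$ is small however large the vocabulary is.

As in the portfolio analogy, put $x_{tj}=P_{tj}(w_t)$ and $\bar x_t=\max_jx_{tj}$. The mixture with weights $\mathbf b$ gives the observed word probability $\mathbf b\cdot\mathbf x_t$. We may assume that these numbers are positive, since there is otherwise nothing to prove.

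## 3. Analysis with finitely many models

A natural idea is to approximate the best mixture by $k$ models sampled from its weights, as in Maurey's argument (Pisier, 1981). Under log loss this fails, because the whole sample may give probability zero to a word that occurs. We repair it by adding one copy of the envelope, much as Laplace's rule adds one to every count.

**Definition 1 (SAMPLE$_k$).** For each multiset $S$ of $k\ge0$ models, let

$$q_t^S=\frac{\bar P_t+\sum_{j\in S}P_{tj}}{k+Z_t}.$$

SAMPLE$_k$ assigns to a text the average, over all $S$, of the probabilities that these predictors assign to it.

**Theorem 1.** *On every sequence, the regret of SAMPLE$_k$ against every mixture of the $m$ models is at most*

$$\ln\binom{m+k-1}{k}+\sum_{t=1}^n\ln\frac{k+Z_t}{k+1}.$$

**Proof:** Fix $\mathbf b$, and draw the $k$ members of $S$ independently from $\mathbf b$. For a given $t$, put $Y=\sum_{j\in S}x_{tj}/\bar x_t$ and $\mu=\mathbf b\cdot\mathbf x_t/\bar x_t$. Since $s^y\le1-y+ys$ for $s,y\in[0,1]$,

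$$\mathrm E\,\frac1{1+Y}=\int_0^1\mathrm E\,s^Y\,ds\le\int_0^1(1-\mu+\mu s)^k\,ds\le\frac1{(k+1)\mu}.$$

By Jensen's inequality,

$$\mathrm E\ln\Big(\bar x_t+\sum_{j\in S}x_{tj}\Big)\ge\ln\big((k+1)\,\mathbf b\cdot\mathbf x_t\big).$$

Sum over $t$. Some $S$ does at least as well as the expectation, and its regret is at most $\sum_t\ln\frac{k+Z_t}{k+1}$. The probability assigned by SAMPLE$_k$ is at least that assigned by $q^S$, divided by the number $\binom{m+k-1}{k}$ of multisets. □

### 3.1. A fast algorithm

There are too many multisets to enumerate. However, the same repair can be made to the EG update. The extra term in its denominator plays the role of implicit exploration in bandit algorithms (Neu, 2015).

**Definition 2 (ENVELOPE$_k$).** Fix a real $k>0$, and let $\mathbf b_1$ be uniform. At step $t$, predict

$$q_t=\frac{\bar P_t+k\sum_jb_{tj}P_{tj}}{k+Z_t}.$$

Then set $b_{t+1,j}\propto b_{tj}\exp(x_{tj}/c_t)$, where $c_t=\bar x_t+k\,\mathbf b_t\cdot\mathbf x_t$.

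**Theorem 2.** *ENVELOPE$_k$ uses $O(mV)$ operations per word, and its regret against every mixture is at most*

$$(k+1)\ln m+\sum_{t=1}^n\ln\frac{k+Z_t}{k+1}.$$

*If $Z>1$ bounds the average of the $Z_t$, then $k=\sqrt{n(Z-1)/\ln m}$ gives regret at most $\ln m+2\sqrt{n(Z-1)\ln m}$.*

**Proof:** Put $y=\bar x_t/c_t$, so that $1/(k+1)\le y\le1$ and $\mathbf b_t\cdot\mathbf x_t/\bar x_t=(1-y)/(ky)$. By convexity of the exponential,

$$\sum_jb_{tj}e^{x_{tj}/c_t}\le1+\frac{(1-y)(e^y-1)}{ky}.$$

The function $(1-y)(e^y-1)/y$ is decreasing, because all of its Taylor coefficients after the constant term are negative. So the right side is at most its value at $y=1/(k+1)$, which is $e^{1/(k+1)}$. Since $b_{n+1,j}\le1$, every $j$ satisfies

$$\sum_t\frac{x_{tj}}{c_t}\le\ln m+\frac n{k+1}.$$

Average this with any weights $\mathbf b$ and use $\ln u\le u-1$. This gives

$$\sum_t\ln\frac{(k+1)\,\mathbf b\cdot\mathbf x_t}{c_t}\le(k+1)\ln m.$$

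The first bound follows because $q_t(w_t)=c_t/(k+Z_t)$. For the second, use $\ln\frac{k+Z_t}{k+1}\le(Z_t-1)/k$. □

For example, take a million models, a million words and $Z=3$. The portfolio bound is about 2 bits per word, and Theorem 2 gives less than 0.02. By (1), ENVELOPE is minimax optimal up to a constant whenever $V\ln m\le n\le m/V$.

## 4. Analysis with arbitrary families

We now assume nothing about $\mathcal F$ beyond its regret. We first turn a good predictor for $\mathcal F$ into a sequence of approximations of its members. We then use these approximations to bound a linear quantity, which does not change when we pass to mixtures. Throughout this section, $N=nV$.

**Definition 3.** A *rule* assigns a number $a_t(w)\in[0,1]$ to each word, as a function of $z_1,\dots,z_t$. A finite set of rules is an *$(\epsilon,\delta)$-cover* of $\mathcal F$ if, for every $f\in\mathcal F$ and all $z_1,\dots,z_n$, one of the rules satisfies

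$$0\le f(w\mid z_t)-a_t(w)\le2\epsilon\sqrt{f(w\mid z_t)}+\delta\qquad\text{for all }t\le n\text{ and all }w.\tag{3}$$

Call $C\ge1$ *adequate* if, with $\delta=C/\sqrt N$, there is an $(\epsilon,\delta)$-cover of size at most $\exp(C^2/\epsilon^2)$ for every $\epsilon\in[\delta,1]$. Let $\Gamma_n(\mathcal F)$ be the infimum of the adequate numbers.

**Theorem 3.** *Let $\mathcal F$ be any family of models on $V$ words, and let $\rho=\max\{1,\ \max_{1\le s\le N}R_s(\mathcal F)/\sqrt s\}$. Then*

$$\Gamma_n(\mathcal F)\le85\,\rho\sqrt{\ln N},\tag{4}$$

$$R_n(\operatorname{conv}\mathcal F)\le21\,\Gamma_n(\mathcal F)\sqrt N\,\ln N.\tag{5}$$

*In particular, $R_n(\operatorname{conv}\mathcal F)\le1800\,\rho\sqrt N\ln^{3/2}N$.*

### 4.1. From regret to covers

We build rules that receive a few corrections as advice, following Ben-David et al. (2009). Here the corrections are measured against an optimal log-loss predictor, which is run on blocks of repeated contexts.

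**Proof of (4):** Let $C=85\rho\sqrt{\ln N}\ge70\rho$ and $\delta=C/\sqrt N$. If $\delta>1$, then $C$ is adequate vacuously. Otherwise $N\ge4900$. Fix $\epsilon\in[\delta,1]$ and put

$$\beta=\max(\epsilon^2,\delta),\qquad r=\Big\lceil\frac{\epsilon^2}{\beta^2}\Big\rceil,\qquad\kappa=\frac{\epsilon^2}{30\beta},\qquad D=\Big\lceil\frac{1800\rho^2}{\epsilon^2}\Big\rceil.$$

Since $\beta\le\epsilon$, we have $r\le2\epsilon^2/\beta^2$. Also $\kappa\le1/30$ and $D\le1801\rho^2/\epsilon^2$. It follows that $Dr\le3602\rho^2/\delta^2\le N$ and $D\ge\rho^2r/\kappa^2$. Hence

$$R_{Dr}(\mathcal F)\le\rho\sqrt{Dr}\le D\kappa.$$

A *query* $(z,w)$ presents the context $z$ for $r$ consecutive steps. Its *answer* is the number of times that the word $w$ occurs in those steps. Under $f$, the answer has the binomial law $\mathrm{Bin}_\pi$ with $r$ trials and success probability $\pi=f(w\mid z)$.

Take an optimal predictor for $Dr$ steps, and sum its probabilities over the texts that yield given answers. This produces conditional distributions $Q_1,\dots,Q_D$ for the answers to $D$ successive queries. (After a history of probability zero, choose them arbitrarily.) Summing the predictor's guarantee in the same way gives

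$$\prod_{i=1}^D\mathrm{Bin}_{\pi_i}(Y_i)\le e^{D\kappa}\prod_{i=1}^DQ_i(Y_i)\tag{6}$$

for every $f\in\mathcal F$ and all queries and answers $Y_i$. Here $\pi_i$ is the probability that $f$ gives to the $i$th query.

Our rules visit the $N$ pairs $(z_t,w)$ in order of $t$, taking the words in a fixed order. Each rule keeps a list of queries with answers, which is initially empty. A rule is specified by fewer than $D$ *notes*. A note names one of the $N$ positions, an answer in $\{0,\dots,r\}$, and a multiple of $1/N$ in $[0,1]$.

- At a position with a note, the rule outputs the noted multiple. It appends the current pair and the noted answer to its list.
- At any other position, let $Q$ be the predicted distribution of the answer to the current pair, given the list. Call $\pi$ *plausible* if $\mathrm{Bin}_\pi\le e^\kappa Q$ pointwise. The plausible values form a closed set. The rule outputs the least of them, or 0 if there are none.

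The number of rules is at most $(1+N(N+1)^2)^D\le N^{4D}\le\exp(C^2/\epsilon^2)$.

Now fix $f$ and the contexts, and write the notes as follows. Whenever the true value $\pi=f(w\mid z_t)$ is not plausible, note an answer $Y$ with $\mathrm{Bin}_\pi(Y)>e^\kappa Q(Y)$, together with $\pi$ rounded down. By (6), this happens fewer than $D$ times. At these positions, (3) holds because $1/N\le\delta$.

At every other position, both $\pi$ and the output $\pi'\le\pi$ are plausible. Each of the two binomial laws is then within $1-e^{-\kappa}\le\kappa$ of $Q$ in total variation, so they are within $2\kappa$ of each other. We must show that $\pi'$ is close to $\pi$.

Let $\sigma=1+\sqrt{r\pi}$, and let $\psi(y)$ be $y-r\pi$ clipped to $[-5\sigma,5\sigma]$. Writing $\mathrm E_v$ for expectation under $\mathrm{Bin}_v$, we have

$$\mathrm E_\pi\psi-\mathrm E_{\pi'}\psi\le10\sigma\cdot2\kappa\le\tfrac23\sigma.$$

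On the other hand,

$$\frac d{dv}\mathrm E_v\psi=r\,\mathrm E\,[\psi(Y'+1)-\psi(Y')]\ge0,$$

where $Y'$ is binomial with $r-1$ trials and success probability $v$. If $\pi-\sigma/r\le v\le\pi$, then the mean of $Y'$ is within $2\sigma$ of $r\pi$, and its variance is at most $\sigma^2$. By Chebyshev's inequality, $|Y'-r\pi|\le4\sigma$ with probability at least $3/4$. For such $v$ the derivative is therefore at least $3r/4$, and so

$$\mathrm E_\pi\psi-\mathrm E_{\pi'}\psi\ge\tfrac34\min\{r(\pi-\pi'),\sigma\}.$$

Comparing the two bounds, the minimum must be its first argument. Thus

$$\pi-\pi'\le\frac{30\kappa\sigma}{r}=30\kappa\Big(\frac1r+\sqrt{\frac\pi r}\Big)\le\beta+\epsilon\sqrt\pi.$$

If $\pi\ge\epsilon^2$, then $\beta\le\epsilon\sqrt\pi+\delta$. If $\pi<\epsilon^2$, then $\pi-\pi'\le\pi\le\epsilon\sqrt\pi$. In either case (3) holds, so $C$ is adequate. □

### 4.2. From covers to mixtures

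This half uses chaining with a negative offset, as in Rakhlin and Sridharan (2015) and Jia et al. (2025). Their offsets come from the curvature of the logarithm. Ours comes from smoothing and is linear in the model, which is why it applies to mixtures.

**Proof of (5):** Let $C$ be adequate and $\delta=C/\sqrt N$. If $\delta>1/2$, the uniform predictor has regret at most $n\ln V\le N\le2C\sqrt N$. So assume $\delta\le1/2$, and put

$$L=\lfloor\log_2(1/\delta)\rfloor\ge1,\qquad\epsilon_l=2^{-l},\qquad\eta=4L\delta.$$

Fix a tree, and let $\Sigma$ be its sum in (2) for $\operatorname{conv}\mathcal F$. Dividing the terms by $\Sigma$ gives a distribution on texts, with conditional distributions $p_t$. All expectations below refer to this distribution. Write $f_t=f(\cdot\mid z_t)$ and $\mathrm E_t\phi=\sum_wp_t(w)\phi(w)$. On every text of positive probability,

$$\ln\Sigma=\sup_{g\in\operatorname{conv}\mathcal F}\sum_t\ln\frac{g_t(w_t)}{p_t(w_t)}.$$

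Applying $\ln u\le u-1$ twice gives

$$\ln\frac gp\le\frac g{p+2\eta}-1+\frac{2\eta}p.$$

The right side is affine in $g$, so its sum over $t$ has the same supremum over $\operatorname{conv}\mathcal F$ as over $\mathcal F$. Since $\mathrm E[1/p_t(w_t)]\le V$,

$$\ln\Sigma\le2\eta N+\mathrm E\sup_{f\in\mathcal F}\sum_t\Big(\frac{f_t(w_t)}{p_t(w_t)+2\eta}-1\Big).\tag{7}$$

Let $s_t=p_t+\eta$. For any array $u=(u_t(w))$, define

$$M(u)=\sum_t\Big(\frac{u_t}{s_t}(w_t)-\mathrm E_t\frac{u_t}{s_t}\Big),\qquad B(u)=\sum_t\Big(\frac{u_t}{s_t^2}(w_t)+\mathrm E_t\frac{u_t}{s_t^2}\Big).$$

Because $\eta\le s_t$ and $p_t\le s_t$,

$$\frac1{s_t+\eta}\le\frac1{s_t}-\frac\eta{2s_t^2},\qquad 1=\sum_wf_t(w)\frac{p_t(w)+\eta}{s_t(w)}\ge\mathrm E_t\frac{f_t}{s_t}+\eta\,\mathrm E_t\frac{f_t}{s_t^2}.$$

So the sum over $t$ in (7) is at most $M(f)-\frac\eta2B(f)$.

Call an array *predictable* if $u_t$ is a function of $w_1,\dots,w_{t-1}$. For all real $y$, we have $e^{y-y^2/2}\le1+y+y^2/2$. Hence every finite-valued random variable $Y$ satisfies

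$$\mathrm E\,e^{Y-Y^2/2}\le\exp(\mathrm EY+\mathrm EY^2/2).$$

Apply this conditionally, at each step, to $Y=\lambda u_t(w_t)/s_t(w_t)$. For predictable $u$ and $\lambda>0$, it gives the self-normalized bound

$$\mathrm E\exp\big(\lambda M(u)-\tfrac{\lambda^2}2B(u^2)\big)\le1$$

(compare Bercu & Touati, 2008). By Jensen's inequality, any finite set $\mathcal U$ of predictable arrays therefore satisfies

$$\mathrm E\max_{u\in\mathcal U}\Big[M(u)-\frac\lambda2B(u^2)\Big]\le\frac{\ln|\mathcal U|}\lambda.\tag{8}$$

For $1\le l\le L$, fix an $(\epsilon_l,\delta)$-cover of size at most $\exp(C^2/\epsilon_l^2)$. For $l=0$, use the single rule that always outputs zero. On our tree, every rule is a predictable array. Form $\mathcal U_l$ by taking each difference of a rule at level $l$ and a rule at level $l-1$, and replacing each entry $y$ by $\operatorname{sign}(y)\max(|y|-\delta,0)$. Then $\ln|\mathcal U_l|\le2C^2/\epsilon_l^2$.

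Given $f$ and a text, choose rules $a^0,\dots,a^L$ that satisfy (3). Entry by entry, $|a^l-a^{l-1}|\le4\epsilon_l\sqrt f+\delta$. So the corresponding arrays $u^l\in\mathcal U_l$ satisfy $(u^l)^2\le16\epsilon_l^2f$. Since $\epsilon_L<2\delta$, we can write

$$f=u^1+\dots+u^L+e,\qquad|e|\le(L+5)\delta.$$

With $\lambda_l=\eta/(16L\epsilon_l^2)$, it follows that

$$M(f)-\frac\eta2B(f)\le\sum_{l=1}^L\max_{u\in\mathcal U_l}\Big[M(u)-\frac{\lambda_l}2B(u^2)\Big]+(L+5)\delta\sum_t\Big(\frac1{s_t(w_t)}+\mathrm E_t\frac1{s_t}\Big).$$

The right side does not depend on $f$. Take expectations, using (7), (8) and $\mathrm E_t[1/s_t]\le V$:

$$\ln\Sigma\le2\eta N+\frac{32L^2C^2}\eta+2(L+5)\delta N=(18L+10)\,C\sqrt N.$$

Finally, $1\le L\le\frac12\log_2N$, so $18L+10\le21\ln N$. The bound holds for every tree and every adequate $C$, which proves (5). □

Define the *exponent* of a family by $\gamma(\mathcal F)=\limsup_n\ln(1+R_n(\mathcal F))/\ln n$.

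**Corollary 1.** *For every family $\mathcal F$ on a fixed finite vocabulary,*

$$\max\{\gamma(\operatorname{conv}\mathcal F),\tfrac12\}=\max\{\gamma(\mathcal F),\tfrac12\}=\frac12+\limsup_{n\to\infty}\frac{\ln\Gamma_n(\mathcal F)}{\ln n}.$$

**Proof:** The middle quantity is at most the first, because $\mathcal F\subseteq\operatorname{conv}\mathcal F$. The first is at most the last, by (5) and $\Gamma_n\ge1$. The last is at most the middle one, by (4). □

## 5. Lower bounds

Put $U=\min(V,m)-1$ and $A(k)=\ln\binom{m+k-1}k$, and let

$$\Phi(n,m,V)=\min_{k\ge0}\Big\{A(k)+n\ln\Big(1+\frac U{k+1}\Big)\Big\}.$$

In this section, $c$ denotes a positive absolute constant that may change from line to line.

**Theorem 4.** *For all $n\ge1$ and $m,V\ge2$,*

$$c\,\Phi(n,m,V)\le R(n,m,V)\le\Phi(n,m,V).$$

*The lower bound holds even for models whose predictions depend only on the position in the text.*

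**Proof:** The upper bound is Theorem 1. For the lower bound, we show that every integer $k\ge1$ satisfies

$$R(n,m,V)\ge c\min\{A(k),\ n\ln(1+U/k)\}.\tag{9}$$

To see that this suffices, take the least $k\ge1$ with $A(k)\ge n\ln(1+U/(k+1))$. Evaluating the definition of $\Phi$ at $k$ and at $k-1$ shows that $\Phi$ is at most twice each argument of the minimum in (9).

Choose a mixture using independent random parameters $\xi_i$, and let it generate the text $W$. The expected regret of any predictor is at least the mutual information between the parameters and $W$. By independence, this is at least $\sum_iI(\xi_i;W)$.

In both constructions below, one word is called *blank*, and other words are divided into $u$ disjoint *lanes*. A *slot* is a pair consisting of a step and a lane, so there are $nu$ slots, which we order by step.

*The case $k\le m/2$.* Put

$$\ell=\lfloor m/k\rfloor,\qquad h=\max(2,\lfloor U/k\rfloor),\qquad d=\lfloor\log_h\ell\rfloor\ge1,\qquad u=\min(k,U).$$

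Give each lane $h-1$ words, which is possible because $u(h-1)\le U$. Form $k$ groups of $h^d\le\ell$ models. The models in each group are indexed by strings of $d$ digits from $\{0,\dots,h-1\}$. Deal the slots cyclically to the $kd$ digit positions, cycling through the groups first. The slots of any one step then go to different groups.

Suppose a slot of the current step belongs to a position in a model's group, and that model's digit there is $v\ne0$. Then the model predicts the $v$th word of that lane with certainty. In all other cases it predicts blank.

Put weight $1/k$ on one uniformly random model from each group. The parameters are the $kd$ digits of these models. A digit with $T$ slots is revealed if a word of the appropriate lane occurs in one of them. This has probability

$$(1-1/h)\big(1-(1-1/k)^T\big)\ge\tfrac14\min(T/k,1).$$

The information about the digit is at least this probability times $\ln h$. The slot counts differ by at most one, so either all are at most $k$ or all are at least $k$. The total information is therefore at least

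$$\tfrac14\min\{kd\ln h,\ (nu/k)\ln h\}.$$

For the first argument,

$$A(k)\le k\ln(e(\ell+2))\le4k\ln\ell\le8kd\ln h.$$

For the second, $(u/k)\ln h\ge\frac12\ln(1+U/k)$. This is immediate if $k\ge U$, and follows from $1+U/k\le h+2\le h^2$ otherwise. This proves (9).

*The case $k>m/2$.* Form $G=\lfloor m/2\rfloor$ groups of two models. Use $u=\min(G,U)\ge U/2$ lanes of one word each, and deal the slots cyclically to the groups. The first model of a group predicts the lane's word in the group's slots, and blank otherwise. The second always predicts blank. Give them weights $\xi_i/G$ and $(1-\xi_i)/G$.

If group $i$ has $T_i$ slots, the number $Y_i$ of occurrences of its words is binomial, with $T_i$ trials and success probability $\xi_i/G$.

- If $T_i\le400G$, take $\xi_i$ uniform on $\{0,1\}$. As above, $I(\xi_i;W)\ge\frac14\min(T_i/G,1)\ln2$.
- If $T_i>400G$, take $\xi_i$ uniform on $[0,1]$. The estimate $GY_i/T_i$ has mean squared error at most $G/T_i$. Since the Gaussian maximizes entropy for a given variance, $I(\xi_i;W)\ge\frac12\ln(T_i/(2\pi eG))$.

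In either case $I(\xi_i;W)\ge c\ln(1+T_i/G)$. If $nu\ge G$, every $T_i$ is at least $nu/(2G)$. Otherwise exactly $nu$ of them equal 1. Both possibilities give

$$\sum_i\ln(1+T_i/G)\ge\tfrac12G\ln(1+nu/G^2),$$

and so

$$R(n,m,V)\ge c\,m\ln(1+y),\qquad\text{where }y=nU/m^2.\tag{10}$$

Let $\theta=k/m>1/2$. If $y\ge\theta$, then (9) follows from $A(k)\le m\ln(e(1+\theta))\le4m\ln(1+\theta)$. If $y<\theta$, concavity gives

$$m\ln(1+y)\ge\frac{my}\theta\ln(1+\theta)\ge\frac{nU}k\ln\frac32,$$

and (9) follows again. □

To obtain (1), let $\Lambda$ be the logarithm that appears in the relevant case. Take $k=\lceil nV/(m\Lambda)\rceil$ in the first case and $k=\lceil\sqrt{nV/\Lambda}\rceil$ in the second. Both $A(k)$ and $n\ln(1+U/k)$ then have the stated order, and we apply Theorem 1 and (9).

The second construction also proves the claim about the example in Section 1. Take $V=2$ and $m=2\lfloor\sqrt n\rfloor$, and let the context name the group that holds the slot. A model whose context never occurs serves as the blank model. By (10), mixtures force regret $c\sqrt n$. Against the family itself, we can average $n+1$ predictors, one for each possible time of the first 1 and one for a text with none. So the threshold $1/2$ in Corollary 1 cannot be lowered.

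The factor $\sqrt{n/s}$ in the main bound is also necessary, whatever the sequence $R_s(\mathcal F)$ looks like.

**Theorem 5.** *For every family $\mathcal F$ on $V$ words and every integer $k\ge1$, there is a family $\mathcal F'$ on $V+1$ words such that, for all $s\ge1$,*

$$R_s(\mathcal F')\le R_s(\mathcal F)+\ln k,\qquad R_{k^2s}(\operatorname{conv}\mathcal F')\ge k\,(R_s(\mathcal F)-\ln2).$$

**Proof:** Take $k$ copies of $\mathcal F$ on disjoint sets of contexts. Outside its own contexts, each model predicts a new blank word. Averaging one predictor for each copy gives the first inequality.

For the second, fix a tree of depth $s$ for $\mathcal F$. Give each copy a block of $ks$ steps. Within the block, follow the tree, advancing only at nonblank words, and use any context of that copy once the tree is exhausted.

Restrict (2) to mixtures that put weight $1/k$ on one model from each copy. The sum then factors over the blocks. In a block, each word is nonblank independently with probability $1/k$, whichever model is chosen. An integer mean of a binomial distribution is also a median (Kaas & Buhrman, 1980), so at least $s$ words are nonblank with probability at least $1/2$. Summing out any later words, each factor is at least half of the sum (2) for the chosen tree and $\mathcal F$. Now take the supremum over trees. □

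## 6. Application to portfolios

The analogy of Blum and Kalai can now be run in reverse. Say that a market has $V$ *scenarios* if, before each period, the investor is shown $V$ nonnegative vectors, one of which will be the vector of price relatives. A large collection of derivatives priced on one trinomial tree has $V=3$.

**Theorem 6.** *In markets with $m$ stocks, $n$ periods, $2\le V\le m$ scenarios and no commission, a strategy without short sales guarantees*

$$\frac{\textit{wealth of the strategy}}{\textit{wealth of best CRP}}\ge e^{-\Phi(n,m,V)},$$

*and the exponent is optimal up to an absolute constant. A strategy using $O(mV)$ operations per period guarantees a ratio of at least $m^{-1}\exp(-2\sqrt{n(V-1)\ln m})$.*

**Proof:** For each scenario, choose a stock with the largest price relative in that scenario. Let the investor indexed by a multiset $S$ divide her wealth into $k+V$ equal parts, one for each member of $S$ and one for each chosen stock. Her wealth is multiplied by at least

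$$\frac{\bar x_t+\sum_{j\in S}x_{tj}}{k+V}.$$

Divide the initial wealth equally among these investors, and apply the proof of Theorem 1.

For the fast strategy, invest a fraction $k/(k+V)$ according to $\mathbf b_t$, and the rest equally in the chosen stocks. Wealth is multiplied by at least $c_t/(k+V)$, so the proof of Theorem 2 applies.

Conversely, any $m$ language models define a market with one scenario $(P_{t1}(w),\dots,P_{tm}(w))$ for each word $w$. A strategy for this market defines a predictor whose probability for the text equals the strategy's wealth. Theorem 4 therefore gives the lower bound. □

We have not extended these bounds to markets with commission. For infinite families, Theorem 3 provides no efficient predictor, and we do not know whether its logarithmic factors are needed.

## References

Ben-David, S., Pál, D., & Shalev-Shwartz, S. (2009). Agnostic online learning. *Conference on Learning Theory*.

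Bercu, B., & Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability, 18*.

Bilodeau, B., Foster, D.J., & Roy, D.M. (2020). Tight bounds on minimax regret under logarithmic loss via self-concordance. *International Conference on Machine Learning*.

Blum, A., & Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning, 35*, 193–205.

Cover, T.M. (1991). Universal portfolios. *Mathematical Finance, 1*, 1–29.

Dalalyan, A.S., & Sebbar, M. (2018). Optimal Kullback–Leibler aggregation in mixture density estimation by maximum likelihood. *Mathematical Statistics and Learning, 1*.

Helmbold, D., Schapire, R., Singer, Y., & Warmuth, M. (1998). On-line portfolio selection using multiplicative updates. *Mathematical Finance, 8*.

Jia, Z., Polyanskiy, Y., & Rakhlin, A. (2025). On the minimax regret of sequential probability assignment via square-root entropy. arXiv:2503.17823.

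Kaas, R., & Buhrman, J.M. (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica, 34*.

Kalai, A., Chen, S., Blum, A., & Rosenfeld, R. (1999). On-line algorithms for combining language models. *International Conference on Acoustics, Speech, and Signal Processing*.

Li, J.Q., & Barron, A.R. (2000). Mixture density estimation. *Advances in Neural Information Processing Systems, 12*.

Liu, Z., Attias, I., & Roy, D.M. (2024). Sequential probability assignment with contexts: Minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. *Advances in Neural Information Processing Systems, 37*.

Neu, G. (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *Advances in Neural Information Processing Systems, 28*.

Ordentlich, E., & Cover, T.M. (1998). The cost of achieving the best portfolio in hindsight. *Mathematics of Operations Research, 23*.

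Orseau, L., Lattimore, T., & Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. *Algorithmic Learning Theory*.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Rakhlin, A., & Sridharan, K. (2015). Sequential probability assignment with binary alphabets and large classes of experts. arXiv:1501.07340.

Rakhlin, A., Sridharan, K., & Tewari, A. (2015). Online learning via sequential complexities. *Journal of Machine Learning Research, 16*.

Shtarkov, Y.M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission, 23*.

Tsybakov, A.B. (2003). Optimal rates of aggregation. *Conference on Learning Theory*.
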